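# On the Number of Paths Needed by Probabilistic Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic finite automaton (PFA) may spread the probability of a string over exponentially many paths, whereas a deterministic one uses a single path. We ask how paths can be traded against states. For distributions of length at most $L$ that have a PFA of size polynomial in $L$, we determine the worst-case trade-off up to polylogarithmic factors in the exponent. Given $e^S$ states, a simple construction has $\exp\tilde O(L/S)$ paths per string. This is optimal if all paths are counted, and also if the distribution must be reproduced exactly. If a small $L_1$ error is allowed and only the paths that carry the probability are counted, the answer drops to $\exp\tilde\Theta(L/S^2+\sqrt{L/S})$. We first prove a concentration theorem for the hidden path of an arbitrary PFA, with no mixing assumption. We then use it to construct the approximating automata, and prove matching lower bounds.

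## 1 Introduction

The probability that a PFA assigns to a string is a sum over paths. Applications often replace this sum by its largest term, or by its $K$ largest terms (see e.g. Stolcke and Omohundro, 1994). The quality of this replacement depends on the automaton and not only on its distribution, so one may hope to improve it by passing to a larger automaton.

Guttman, Vishwanathan and Williamson (manuscript) study $L_1$-approximation of bounded length distributions by two classes: unrestricted PFA, and deterministic PFA, which have at most one path per string. We ask what lies between these classes. *With a given number of states, how many paths per string are needed to carry the distribution of a small PFA?*

The table gives the worst-case value of $\log K$ when $e^S$ states are available. The tilde hides powers of $\log L$.

| | exact distribution | small $L_1$ error |
|---|---|---|
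| no string has more than $K$ paths | $\tilde\Theta(L/S)$ | $\tilde\Theta(L/S)$ |
| the $K$ best paths carry almost all the probability | $\tilde\Theta(L/S)$ | $\tilde\Theta\big(L/S^2+\sqrt{L/S}\big)$ |

Neither relaxation helps alone, but the two together change the exponent. In particular, states and paths can both be kept to $\exp\tilde O(L^{1/3})$, and the exponent $1/3$ cannot be lowered. In the other three cells the corresponding exponent is $1/2$.

The closest earlier results concern few paths. For exact language recognition, Leung (1998) showed that imposing polynomial ambiguity can cost exponentially many states. Hromkovič et al. (2002) and Hromkovič and Schnitger (2009) obtained such separations from iterated set intersection, on which our hard instance is also built. For approximation of distributions, Leland and Choi (2025) proved an exponential lower bound for deterministic probabilistic circuits, the analogue of having one path. On the positive side, Merhav and Ephraim (1991) observed that the best path gives a good estimate of the normalized log-likelihood when each state emits a long block. This is the idea behind the upper bound $L/S$. We know of no earlier construction that improves on it, and of no matching lower bounds across the range of $S$.

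Section 3 shows that the posterior probability of a path can be predicted from its states alone. Section 4 uses this to discard most paths, and then proves the lower bounds.

## 2 Preliminaries and Notation

The alphabet is $\{0,1\}$, logarithms are natural, and $[k]=\{1,\dots,k\}$.

### 2.1 Paths and Distances

**Definition 1.** A *PFA* $\mathcal A$ consists of a finite set of states, an initial distribution $I$, transition probabilities $P(a,\sigma,a')$ and stopping probabilities $F(a)$, where $F(a)+\sum_{\sigma,a'}P(a,\sigma,a')=1$. A path $(s_0,\dots,s_\ell)$ for the string $w=w_1\cdots w_\ell$ has probability
$$I(s_0)\prod_{j=1}^{\ell}P(s_{j-1},w_j,s_j)\,F(s_\ell).$$

We write $\Theta_{\mathcal A}(w)$ for the set of paths for $w$ with positive probability, and $D_{\mathcal A}(w)$ for their total probability. All automata are assumed to stop almost surely, so $D_{\mathcal A}$ is a distribution.

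**Definition 2.** $D^{(K)}_{\mathcal A}(w)$ is the total probability of the $K$ most probable paths for $w$, or of all of them if there are fewer than $K$.

Upper bounds are stated for the distance $\|D-D'\|_1=\sum_w|D(w)-D'(w)|$. Lower bounds are stated for the *overlap*
$$\operatorname{ov}(D,D')=\sum_w\min\{D(w),D'(w)\}.$$
If $D$ is a distribution and $D'\ge0$, then $\|D-D'\|_1\ge1-\operatorname{ov}(D,D')$. If both are distributions, then $\|D-D'\|_1=2-2\operatorname{ov}(D,D')$.

### 2.2 Trellises

We will observe an automaton only at the boundaries of blocks of letters.

**Definition 3.** A *trellis* of depth $m$ has finite layers $V_0,\dots,V_m$, a finite set of labels, and weights $\omega_t(a,x,a')\ge0$ for $a\in V_{t-1}$, $a'\in V_t$ and each label $x$. A *route* is a sequence $q=(q_0,\dots,q_m)$ with $q_t\in V_t$. The weight of a route together with a word $(x_1,\dots,x_m)$ is $\prod_t\omega_t(q_{t-1},x_t,q_t)$.

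When the total weight is positive, normalizing gives the law $\mathbb P$ of a random route $q$ and word $W=(W_1,\dots,W_m)$. The product form gives the usual Markov properties:

- Given the vertices at any set of times, the pieces into which these times cut $(q,W)$ are independent. This remains true after conditioning on $W$.
- Given $q$, the labels are independent, and the law of $W_t$ is proportional to $\omega_t(q_{t-1},\cdot,q_t)$.

Expressions such as $\mathbb P(q\mid W)$ denote probabilities evaluated at the realized values. For $s<t$ put
$$\imath[s,t]=-\log\mathbb P(q_{s+1},\dots,q_{t-1}\mid q_s,q_t,W)\ \ge0 .$$
This depends only on $q_s,\dots,q_t$ and $W_{s+1},\dots,W_t$, and it vanishes when $t=s+1$.

Fix a pair $(q,w)$ of positive probability and intervals $[s_i,t_i]$ with disjoint interiors. Draw $q'$ from $\mathbb P(\cdot\mid w)$. Conditioning on the vertices of $q'$ at all the endpoints gives
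$$\Pr\big(q'\text{ agrees with }q\text{ on every }[s_i,t_i]\big)\le\exp\Big(-\sum_i\imath[s_i,t_i]\Big).\tag{1}$$
In particular, $-\log\mathbb P(q\mid w)\ge\sum_i\imath[s_i,t_i]$.

### 2.3 Two Inequalities

For a random variable $Z$ and $p\ge2$, write $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. Martingale differences $\Delta_i$ satisfy (Rio, 2009)
$$\Big\|\sum_i\Delta_i\Big\|_p^2\le(p-1)\sum_i\|\Delta_i\|_p^2.\tag{2}$$

Put $\rho=10^{-6}$. Call a random variable *spread* if, for every closed interval of length $1/2$, it lies outside that interval with probability at least $\rho$. We use the following case of the Kolmogorov–Rogozin inequality (Rogozin, 1961). If $Z$ is a sum of independent variables of which at least $r$ are spread, then for all real $a$ and all $h\ge1$,
$$\Pr(|Z-a|\le h)\le C_0h/\sqrt r,\tag{3}$$
where $C_0$ is an absolute constant.

## 3 A Concentration Theorem for Hidden Paths

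For a vertex $a\in V_{t-1}$, define the conditional entropy
$$\mu_t(a)=\mathbb E\big[-\log\mathbb P(q_t\mid q_{t-1},W)\ \big|\ q_{t-1}=a\big],$$
with $\mu_t(a)=0$ if $a$ has probability zero. Put $\mu[s,t]=\sum_{s<u\le t}\mu_u(q_{u-1})$. This quantity is additive along the route and does not involve the word. Nevertheless, it predicts $\imath[s,t]$ up to square-root fluctuations.

**Theorem 1.** *Suppose every layer of a trellis has at most $n$ vertices. For all $s<t$ and $p\ge\max\{2,\log n\}$,*
$$\big\|\imath[s,t]-\mu[s,t]\big\|_p\le15\,p^{3/2}\sqrt{t-s}.$$

As in the suffix mass bound of Guttman et al., the starting point is that a cut through $n$ states costs only a factor $n$. We combine the cuts by a dyadic martingale decomposition, a method familiar from Peligrad and Utev (2005).

*Proof.* Suppose $U$ takes at most $n$ values and $\xi=-\log\mathbb P(U\mid\mathcal H)$ for some $\sigma$-field $\mathcal H$. Then $\mathbb E[e^\xi\mid\mathcal H]\le n$, so $\Pr(\xi>\log n+x)\le e^{-x}$. Consequently,
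$$0\le\mathbb E[\xi\mid\mathcal H]\le\log n,\qquad\|\xi\|_p\le\log n+p.\tag{4}$$

Let $\mathcal F_t$ be generated by $q_0,\dots,q_t$ and $W_1,\dots,W_t$. Put
$$Y[s,t]=\imath[s,t]-\mu[s,t],\qquad\psi[s,t]=\mathbb E\big[Y[s,t]\mid\mathcal F_s\big].$$
We first bound $\psi$. Given $W$, the route is a Markov chain, so
$$\sum_{s<u\le t}-\log\mathbb P(q_u\mid q_{u-1},W)=\imath[s,t]+\zeta,\qquad\zeta=-\log\mathbb P(q_t\mid q_s,W).$$
The $u$-th summand depends only on $q_{u-1},q_u,W_u,\dots,W_m$. Its conditional mean given $\mathcal F_{u-1}$ is therefore $\mu_u(q_{u-1})$. Likewise $\mathbb E[\zeta\mid\mathcal F_s]=\mathbb E[\zeta\mid q_s]$. By (4),
$$\psi[s,t]=-\mathbb E[\zeta\mid q_s]\in[-\log n,0].\tag{5}$$

Let $\bar Y=Y-\psi$, which vanishes on intervals of length one. For a longer interval, put $u=\lfloor(s+t)/2\rfloor$. The Markov property gives
$$\imath[s,t]=\imath[s,u]+\imath[u,t]+\xi,\qquad\xi=-\log\mathbb P(q_u\mid q_s,q_t,W).$$
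Hence
$$\Delta[s,t]:=\bar Y[s,t]-\bar Y[s,u]-\bar Y[u,t]=\xi-\psi[s,t]+\psi[s,u]+\psi[u,t].$$
The first expression shows that $\Delta[s,t]$ is $\mathcal F_t$-measurable and has mean zero given $\mathcal F_s$. The second, with (4) and (5), shows that $\|\Delta[s,t]\|_p\le4p$.

Bisect $[s,t]$ repeatedly until all pieces have length one. Then $\bar Y[s,t]$ is the sum of $\Delta$ over the intervals that were split. At depth $d$ there are at most $2^d$ such intervals. They have disjoint interiors, so their terms, read from left to right, are martingale differences. Only depths with $2^d<t-s$ occur. By (2),
$$\|\bar Y[s,t]\|_p\le\sum_{d\ge0:\ 2^d<t-s}4p^{3/2}2^{d/2}\le14\,p^{3/2}\sqrt{t-s}.$$
Adding $|\psi[s,t]|\le p$ completes the proof. ■

## 4 Bounds on the Number of Paths

We begin with the simple upper bound. Fix a block length $b$ and put $m=\lfloor L/b\rfloor+1$. Pad each string of length at most $L$ with blanks to length $mb$, and regard it as a word of $m$ blocks. The following routine conversion is proved in Appendix A.

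**Lemma 1.** *Suppose a trellis has layers of size at most $N$ and produces only such padded strings. There is a PFA with at most $mN2^b$ states whose path and output have the joint law of $(\phi(q,W),W)$, for some function $\phi$.*

The conversion can only merge routes. Thus a string has no more paths than it had routes, and its $K$ best paths carry at least as much probability as its $K$ best routes did.

**Lemma 2.** *Let $D$ have length at most $L$ and be induced by an $n$-state PFA. Then $D$ is induced by a PFA with at most $m(n+1)2^b$ states and at most $(n+1)^{L/b}$ paths per string.*

*Proof.* Form the *block trellis* as follows. Let $q_0$ be a dummy vertex. For $t\ge1$, let $q_t$ be the state after $tb$ letters, or $\bot$ if the string has fewer than $tb$ letters. The weights are the conditional probabilities of the next block and vertex. Both $q_0$ and $q_m=\bot$ are constant, so there are at most $(n+1)^{m-1}$ routes. Apply Lemma 1. ■

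Taking $b$ proportional to $S$ gives the upper bound $\tilde O(L/S)$ in all four cells of the table.

### 4.1 Upper Bound for Approximation by the Most Probable Paths

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $D$ have length at most $L$ and be induced by an $n$-state PFA. Let $0<\varepsilon<1$, put $\lambda=\log\big(6(n+1)(L+1)^2/\varepsilon\big)$, and suppose $C\lambda\le S\le L$. Then there are a PFA $\mathcal B$ with at most $e^S$ states and an integer $K$ such that*
$$\|D-D_{\mathcal B}\|_1\le\varepsilon,\qquad\|D-D^{(K)}_{\mathcal B}\|_1\le\varepsilon,\qquad\log K\le C\left(\frac{\lambda^3L}{S^2}+\sqrt{\frac{\lambda^3L}{S}}\right).$$

We make many copies of each vertex, delete most edges at random, and increase the weights of the surviving edges to compensate. Theorem 1 tells us how many edges can be deleted. The second moment argument follows soft covering (Wyner, 1975; Han and Verdú, 1993), with a random trellis as the codebook, as in Viterbi and Omura (1974).

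*Proof.* **Parameters.** Take the block trellis with $b=\lceil S/2\rceil$, so that $m\le3L/S$. For $C$ large enough,
$$m(n+1)2^b\le e^{S/2}.\tag{6}$$
Put $\delta=\varepsilon/6$ and $\tau=(15e)^2\lambda^3$. If $S<4\sqrt\tau$, Lemma 2 already gives $\log K\le2\lambda L/S=O(\lambda^3L/S^2)$. Otherwise define
$$h=\min\{S/4,\sqrt{\tau m}\},\qquad\gamma=\frac{\tau}{4h},\qquad R=\lceil2m^2e^h/\delta^2\rceil.$$
Since $h\ge\sqrt\tau$, we have $\gamma\le h$. Also $\log R\le h+3\lambda\le S/2$.

Call a pair $(q,w)$ of positive probability *typical* if
$$|\imath[s,t]-\mu[s,t]|\le\sqrt{\tau(t-s)}\quad\text{for all }s<t.$$
Apply Theorem 1 with $p=\lambda$, Markov's inequality and a union bound. The atypical pairs have total probability at most $m^2e^{-\lambda}\le\delta$.

Put $\kappa_t(a)=\mu_t(a)-\gamma$ and $\kappa[s,t]=\mu[s,t]-\gamma(t-s)$. For all $\ell\ge0$ we have $\sqrt{\tau\ell}-\gamma\ell\le\tau/(4\gamma)=h$. Typical pairs therefore satisfy
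$$\kappa[s,t]-\imath[s,t]\le h\quad\text{for all }s<t,\tag{7}$$
$$\imath[0,m]-\kappa[0,m]\le\sqrt{\tau m}+\gamma m.\tag{8}$$

**The random trellis.** The new layers are $V_t\times[R]$, so a new route is a pair $(q,z)$ with $z\in[R]^{m+1}$. An *edge* is a pair of vertices in consecutive layers. Independently retain each edge from $(a,i)\in V_{t-1}\times[R]$ to the next layer with probability
$$\pi_t(a)=e^{-\kappa_t(a)}/R\le e^\gamma/R\le1.$$
Let $\Gamma(q,z)=\prod_t\pi_t(q_{t-1})^{-1}$ if all edges of $(q,z)$ are retained, and $\Gamma(q,z)=0$ otherwise. Then $\mathbb E\Gamma(q,z)=1$. Give the route $(q,z)$ with word $w$ the weight
$$R^{-(m+1)}\,\mathbb P(q,w)\,\Gamma(q,z).\tag{9}$$
These weights have the product form of Definition 3.

Split the total weight of $w$ as $\widehat D_{\rm typ}(w)+\widehat D_{\rm rest}(w)$, according to whether $(q,w)$ is typical. Then
$$\|D-\mathbb E\widehat D_{\rm typ}\|_1=\mathbb E\|\widehat D_{\rm rest}\|_1\le\delta.\tag{10}$$

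**The variance.** If two routes share no edge, their values of $\Gamma$ are independent. If they share exactly the edges indexed by $T\subseteq[m]$, the expected product of these values is $\prod_{t\in T}\pi_t(q_{t-1})^{-1}$.

Fix $w$. It follows that $\operatorname{Var}\widehat D_{\rm typ}(w)$ is at most $D(w)^2$ times the maximum, over routes $(q,z)$ with $(q,w)$ typical, of
$$\sum_{\emptyset\ne T\subseteq[m]}\Pr\big((q',z')\text{ shares with }(q,z)\text{ all edges in }T\big)\prod_{t\in T}\pi_t(q_{t-1})^{-1}.\tag{11}$$
Here $q'$ is drawn from $\mathbb P(\cdot\mid w)$, and $z'$ is independent and uniform.

Suppose $T$ has $r$ maximal runs $\{s_i+1,\dots,t_i\}$. The intervals $[s_i,t_i]$ are disjoint and contain $|T|+r$ layers in total. Thus $z'$ agrees with $z$ on them with probability $R^{-|T|-r}$. By (1) and (7), the term of (11) indexed by $T$ is at most
$$R^{-r}\prod_{i=1}^re^{\kappa[s_i,t_i]-\imath[s_i,t_i]}\le(e^h/R)^r.$$
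The set $T$ is determined by its runs, and there are at most $m^2$ possible runs. Hence (11) is at most $(1+e^h/R)^{m^2}-1\le\delta^2$.

Summing standard deviations over $w$ gives $\mathbb E\|\widehat D_{\rm typ}-\mathbb E\widehat D_{\rm typ}\|_1\le\delta$. Together with (10), this shows that some choice of retained edges satisfies
$$\|\widehat D_{\rm typ}-D\|_1+\|\widehat D_{\rm rest}\|_1\le3\delta.\tag{12}$$
Fix such a choice. Its total weight $\Lambda$ satisfies $|\Lambda-1|\le3\delta<1$. Let $\mathcal B$ be the PFA obtained from Lemma 1. By (6), it has at most $e^{S/2}R\le e^S$ states.

**The best paths.** Put $K=\lceil R\exp(\sqrt{\tau m}+\gamma m)\rceil$. Since $\gamma m\le\tau m/S+\sqrt{\tau m}$ and $\log R=O(\sqrt{\tau m})$, this $K$ obeys the stated bound.

The vertices $q_0$ and $q_m$ are constant, so $\mathbb P(q,w)=D(w)e^{-\imath[0,m]}$. By (8) and (9), a retained route with $(q,w)$ typical has weight
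$$D(w)\,e^{\kappa[0,m]-\imath[0,m]}/R\ \ge\ D(w)/K.$$
Either $w$ has at most $K$ such routes, or $K$ of them already weigh at least $D(w)$. In both cases,
$$\min\{\widehat D_{\rm typ}(w),D(w)\}\le\Lambda D^{(K)}_{\mathcal B}(w)\le\Lambda D_{\mathcal B}(w)=\widehat D_{\rm typ}(w)+\widehat D_{\rm rest}(w).$$
By (12), both $\Lambda D^{(K)}_{\mathcal B}$ and $\Lambda D_{\mathcal B}$ are within $3\delta$ of $D$. Removing the factor $\Lambda$ costs at most another $3\delta$. ■

### 4.2 Lower Bounds for Exact and Approximate Simulation

A single distribution shows that all the entries of the table are tight. The bounds apply even to automata that capture only a small fixed fraction of it.

**Theorem 3.** *Let $2\le S\le L$ and put $M=L/(S\log S)$. There is a distribution $D^*$ of length at most $L$, induced by a PFA with at most $L^3$ states, such that the following hold for every $\eta\in(0,1)$ and every PFA $\mathcal B$ with at most $e^S$ states. Here $c>0$ depends only on $\eta$.*

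1. *If $\operatorname{ov}(D^*,D_{\mathcal B})\ge\eta$, then $\sum_wD^*(w)\,|\Theta_{\mathcal B}(w)|\ge ce^{cM}$.*
2. *If $D_{\mathcal B}=D^*$ and $\operatorname{ov}(D^*,D^{(K)}_{\mathcal B})\ge\eta$, then $K\ge ce^{cM}$.*
3. *If $\operatorname{ov}(D^*,D^{(K)}_{\mathcal B})\ge\eta$, then $K\ge c\exp\big(c(M/S+\sqrt M)\big)$.*

Guttman et al. obtain a hard distribution by copying a whole random string. We need a target that is easy for an unrestricted PFA, so we copy at most one symbol.

Let $k$ be the least power of two with $k\ge64S$, so that $k\ge128$. Let $u$ be the uniform distribution on $\Omega=[k]^k$, and define
$$g(x,y)=|\{i:x_i=y_i\}|,\qquad\nu(x,y)=\tfrac12\big(1+g(x,y)\big)u(x)u(y).$$
To sample from $\nu$, toss a fair coin. On heads, output independent uniform $x$ and $y$. On tails, choose $(i,v)\in[k]^2$ uniformly and output uniform $x,y$ subject to $x_i=y_i=v$.

Let $D^*$ be the law of $m=\lfloor L/(2k\log_2k)\rfloor$ independent blocks $(X_j,Y_j)$ drawn from $\nu$ and written in binary. If $m=0$, it is concentrated on the empty string. Otherwise a PFA need only store its position and the choice made for the current block. This takes at most $(k^2+1)(L+1)\le L^3$ states.

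Call $x\in\Omega$ *heavy* for a distribution $A$ if $A(x)>e^{k/16}u(x)$, and *light* otherwise. The next lemma, proved in Appendix B, says that $\log\nu$ cannot be approximated by a function of $x$ plus a function of $y$.

**Lemma 3.** *Let $X,Y\in\Omega$ be independent. Suppose that, with probability at least $1/100$, each is light for its own distribution and $g(X,Y)=0$. Then $\log(1+g(X,Y))-\alpha(X)-\beta(Y)$ is spread for all real functions $\alpha,\beta$.*

*Proof.* (**Theorem 3**) We have $K\ge1$, and the sum in part 1 is at least $\eta$. Also $M=O(m+1)$. By decreasing $c$, we may therefore assume that $m$ exceeds any given constant depending on $\eta$, and prove the bounds with $m$ in place of $M$.

**Setup.** Let $\mathcal B$ have $N\le e^{k/64}$ states. Condition it on producing a string of length $2mk\log_2k$, and record its state at the boundaries of all half-blocks. This gives a trellis of depth $2m$, with law $\mathbb P$. A string $w$ of this length has at most $|\Theta_{\mathcal B}(w)|$ routes of positive probability. Its $K$ best routes have $\mathbb P$-mass at least $D^{(K)}_{\mathcal B}(w)$.

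Restrict $\mathbb P$ to the $K$ best routes of each string, taking $K=\infty$ in part 1. Wherever the remaining mass of $w$ exceeds $D^*(w)$, scale it down to $D^*(w)$. The resulting measure $\mathbb Q$ has total mass at least $\eta$ and satisfies
$$\mathbb Q\le\mathbb P,\qquad\mathbb Q(W=w)\le D^*(w),\qquad\mathbb Q\big(-\log\mathbb P(q\mid W)\ge t\big)\le Ke^{-t}.\tag{13}$$

Given the route, the half-blocks are independent. Denote the conditional laws of $X_j$ and $Y_j$ by $A_j$ and $A_j'$. For a segment $J$ of $r$ consecutive blocks, let $W_J$ be its word and $q_J$ its $2r+1$ boundary states. Define
$$Z_J=\log\frac{\nu^{\otimes r}(W_J)}{\mathbb P(q_J,W_J)}=-\log\mathbb P(q_J)+\sum_{j\in J}Z_j,\qquad Z_j=\log\frac{\nu(X_j,Y_j)}{A_j(X_j)A_j'(Y_j)}.$$
Under $\mathbb P(\cdot\mid q)$, the variables $Z_j$ are independent.

**Many summands are spread.** Each of the laws $A_j,A_j'$ is determined by two states of $\mathcal B$, so at most $N^2$ different laws occur. Let $H$ be the set of points that are heavy for at least one of them. Then $u(H)\le N^2e^{-k/16}\le e^{-4}$. The set
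$$G=\{(x,y):x,y\notin H,\ g(x,y)=0\}$$
thus has $\nu(G)\ge\frac12\big((1-1/k)^k-2e^{-4}\big)\ge1/10$.

Call block $j$ *rough* for $q$ if $\mathbb P((X_j,Y_j)\in G\mid q)\ge1/100$. By Lemma 3, $Z_j$ is then spread given $q$. Let $E_J$ be the event, depending only on $q$, that at least $r/100$ blocks of $J$ are rough.

We apply Hoeffding's inequality twice to the number of blocks of $J$ that lie in $G$. Under $D^*$, this number is at most $r/20$ with probability at most $e^{-r/200}$. Under $\mathbb P(\cdot\mid q)$ with $q\notin E_J$, its mean is at most $r/50$, so it exceeds $r/20$ with probability at most $e^{-r/1000}$. The first two properties in (13) now give
$$\mathbb Q(E_J^c)\le2e^{-r/1000}.\tag{14}$$
Applying (3) on $E_J$, we obtain an absolute constant $C_1$ such that
$$\mathbb Q(|Z_J|\le h)\le C_1h/\sqrt r\quad\text{for all }h\ge1.\tag{15}$$
The second property in (13) also gives
$$\mathbb Q\big(\mathbb P(W_J)>e^h\nu^{\otimes r}(W_J)\big)\le e^{-h}.\tag{16}$$
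When $J$ consists of all $m$ blocks, we write $Z$ and $E$ for $Z_J$ and $E_J$. By (16), $\mathbb Q(Z<-h)\le e^{-h}$. All expectations below are under $\mathbb P$.

**Part 1.** Since $e^Z=D^*(W)/\mathbb P(q,W)$, we have $\mathbb Ee^Z\le\sum_wD^*(w)|\Theta_{\mathcal B}(w)|$.

Take $e^{-h}=\eta/4$. For large $m$, (13), (14) and (16) give $\mathbb P(E\cap\{Z\ge-h\})\ge\eta/2$. Hence $\mathbb E[1_Ee^{Z/2}]\ge\eta^{3/2}/4$.

Given $q$, put $U_j=e^{Z_j/2}/\mathbb E[e^{Z_j/2}\mid q]$. If $j$ is rough, then $|\log U_j|>1/8$ with probability at least $\rho$, and in that case $|U_j-1|>1/10$. So $\mathbb E[U_j^2\mid q]\ge1+\rho/100$ for rough blocks, while $\mathbb E[U_j^2\mid q]\ge1$ for all blocks. By independence and Jensen's inequality,
$$\mathbb Ee^Z\ge(1+\rho/100)^{m/100}\,\mathbb E\Big[1_E\,\mathbb E[e^{Z/2}\mid q]^2\Big]\ge(1+\rho/100)^{m/100}\,\frac{\eta^3}{16}.$$

**Part 2.** Here $Z=-\log\mathbb P(q\mid W)$ is always nonnegative. Given $q$, the independent variables $Z_j$ attain their minima simultaneously with positive probability. Therefore
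$$Z\ge\sum_j(Z_j-\min Z_j).$$
For a rough block, the summand exceeds $1/2$ with probability at least $\rho$. By Hoeffding's inequality, $\mathbb P(Z<\rho m/400\mid q)\le e^{-\rho^2m/200}$ for every $q\in E$. For large $m$, (14) then gives $\mathbb Q(Z\ge\rho m/400)\ge\eta/2$. By (13), $K\ge(\eta/2)e^{\rho m/400}$.

**Part 3.** The measure $\mathbb Q$ uses at most $K$ routes per string, so $\mathbb Q(Z>h)\le Ke^{-h}$. With (15) and (16), this yields
$$\eta\le(K+1)e^{-h}+C_1h/\sqrt m\quad\text{for all }h\ge1.$$
Choosing $h=\eta\sqrt m/(2C_1)$ gives
$$K\ge\frac\eta4\exp\Big(\frac{\eta\sqrt m}{2C_1}\Big).\tag{17}$$

To obtain the other term, we apply the same reasoning to shorter segments and add the results. Put
$$h=k+\log(16/\eta),\qquad r=\lceil(16C_1h/\eta)^2\rceil.$$
Then $r=O_\eta(S^2)$. If $m<r$, we have $m/S=O_\eta(\sqrt m)$ and (17) suffices. So assume $m\ge r$.

For a segment $J$ of $r$ blocks, let $\partial_J$ be its pair of end states, and let $\imath_J$ be the value of $\imath$ on the corresponding interval. Then
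$$Z_J=\imath_J+T_J,\qquad T_J=\log\frac{\nu^{\otimes r}(W_J)}{\mathbb P(\partial_J,W_J)}.$$
Summing over the at most $N^2$ values of $\partial_J$ shows that $\mathbb P(T_J>h)\le N^2e^{-h}$. By (16), $\mathbb Q(T_J<-h)\le e^{-h}$. If $\imath_J\le h$ and $|T_J|\le h$, then $|Z_J|\le2h$. Thus (15) gives
$$\mathbb Q(\imath_J\le h)\le(N^2+1)e^{-h}+2C_1h/\sqrt r\le\eta/4.$$

Take $d=\lfloor m/r\rfloor$ disjoint segments. By Markov's inequality, the event that at least half of them have $\imath_J\le h$ has $\mathbb Q$-mass at most $\eta/2$. Outside this event, (1) gives $-\log\mathbb P(q\mid W)\ge dh/2$. By (13),
$$K\ge(\eta/2)e^{dh/2},\qquad\text{where }dh/2\ge mh/(4r)=\Omega_\eta(m/S).$$
Taking the geometric mean of this bound and (17) proves part 3. ■

Lemma 2, Theorem 2, and Theorem 3 with $\eta=1-\varepsilon$ together determine the exponents.

**Corollary 1.** *Fix $a\ge3$ and $\sigma,\varepsilon\in(0,1)$. Let $K^*$ be the least $K$ with the following property: every distribution $D$ of length at most $L$ induced by a PFA with at most $L^a$ states satisfies $\|D-D^{(K)}_{\mathcal B}\|_1\le\varepsilon$ for some PFA $\mathcal B$ with at most $\exp(L^\sigma)$ states. Then, as $L\to\infty$,*
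$$\log K^*=\begin{cases}L^{1-2\sigma+o(1)},&\sigma\le1/3,\\ L^{(1-\sigma)/2+o(1)},&\sigma\ge1/3.\end{cases}$$
*If we also require that $D_{\mathcal B}=D$, or that no string has more than $K$ paths in $\mathcal B$, or both, then $\log K^*=L^{1-\sigma+o(1)}$.*

## 5 Discussion and Conclusion

The two terms of the trade-off have different origins. With $e^S$ states an automaton can handle blocks of about $S$ letters exactly, which leaves about $L/S$ hidden choices. Their expected contribution to the number of paths can be removed. Their fluctuations cannot, and these account for the term $\sqrt{L/S}$. This resembles the second-order term in channel resolvability (Watanabe and Hayashi, 2014), although here the approximating automaton is free to choose its own hidden variables. The memory can also absorb fluctuations only of size about $S$, which build up every $S^2$ blocks. Paying $S$ once every $S^2$ blocks accounts for the term $L/S^2$.

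Both ends of the curve are expensive. By part 3 of Theorem 3, an approximating automaton of polynomial size may need $\exp(L/\operatorname{polylog}L)$ paths per string to capture even one percent of the target. Capturing one percent with polynomially many paths may need $\exp(L/\operatorname{polylog}L)$ states.

The bounds leave a gap of a power of $\log L$ in $\log K$. They are also worst-case bounds over all targets of polynomial size, and the hard instance uses about $S^2$ states at each position. We do not know the trade-off when the target is much narrower than this.

## A Proof of Lemma 1

Let $\ell\le L$ be the length of $W$ without its padding. For $0\le j\le\ell$, write $j=tb+i$ with $0\le i<b$, so that $t<m$. Define $s_j=(t,q_t,y)$, where $y$ consists of the first $i$ letters of $W_{t+1}$. The string $y$ is binary, so there are at most $mN2^b$ such triples. Those that occur with positive probability are the states of the PFA.

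The history consisting of $s_0,\dots,s_j$ and the first $j$ letters amounts to the values of $q_0,\dots,q_t$, $W_1,\dots,W_t$ and $y$. By the Markov property, the conditional law of $(W_{t+1},q_{t+1})$ given this history depends only on $s_j$. This pair determines whether the string ends here and, if it does not, the next letter and $s_{j+1}$.

Use these conditional probabilities as the stopping and transition probabilities, and the law of $s_0$ as the initial distribution. The claim holds with $\phi(q,W)=(s_0,\dots,s_\ell)$. ■

## B Proof of Lemma 3

We first prove a rectangle bound of the kind introduced by Babai et al. (1986) for set disjointness. We then find a rectangle to which it applies.

**Step 1.** *If $X,Y\in\Omega$ are independent and both laws are at most $e^{k/8}u$, then $\Pr(g(X,Y)\ge1)\ge1/4$.*

Let $a_i$ be the conditional law of the $i$-th symbol of $X$ given its earlier symbols, and let $d_i$ be the total variation distance of $a_i$ from the uniform law on $[k]$. Define $a_i'$ and $d_i'$ in the same way for $Y$.

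The relative entropy of $X$ with respect to $u$ is at most $k/8$. By the chain rule and Pinsker's inequality, $\sum_i2\,\mathbb Ed_i^2\le k/8$. Hence $\frac1k\sum_i\mathbb Ed_i\le1/4$, and the same holds for the $d_i'$.

For $x,y\ge0$ we have $xy\ge\min\{x,1\}+\min\{y,1\}-1$. Apply this to $ka_i(v)$ and $ka_i'(v)$ and sum over $v\in[k]$ to obtain
$$\sum_va_i(v)a_i'(v)\ge(1-d_i-d_i')/k.$$
The left side is the probability of agreement at position $i$, given the earlier symbols of both strings. Put $\theta=\Pr(g(X,Y)\ge1)$. The probability of no agreement before position $i$ is at least $1-\theta$. Summing over the position of the first agreement gives
$$\theta\ge\frac1k\sum_i\big(1-\theta-\mathbb Ed_i-\mathbb Ed_i'\big)\ge\frac12-\theta,$$
so $\theta\ge1/4$.

**Step 2.** Now let $X,Y$ be as in the lemma, and put $Z=\log(1+g(X,Y))-\alpha(X)-\beta(Y)$. Since a constant can be added to $\alpha$, it suffices to show that $\Pr(|Z|>1/4)\ge\rho$. We may assume that this probability is below $1/200$. The hypothesis then gives
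$$\Pr\big(X,Y\text{ are light and }\alpha(X)+\beta(Y)\le1/4\big)\ge1/200.\tag{18}$$

Let $t$ be the least number for which the set $U=\{x\text{ light}:\alpha(x)\le t\}$ has probability at least $1/400$. Then $X$ is light with $\alpha(X)<t$ with probability less than $1/400$. By (18), the set $U'=\{y\text{ light}:\beta(y)\le1/4-t\}$ also has probability at least $1/400$.

Conditioned on $U\times U'$, the variables $X,Y$ remain independent, and their laws are at most $400e^{k/16}u\le e^{k/8}u$. By Step 1, $g(X,Y)\ge1$ with conditional probability at least $1/4$. On that event $Z\ge\log2-1/4>1/4$. Therefore
$$\Pr(|Z|>1/4)\ge\frac1{4\cdot400^2}>\rho,$$
which proves the lemma. ■
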